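\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage,enumitem}
\usepackage[round]{natbib}
\newcommand{\T}{\top}
\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator*{\argmin}{arg\,min}
\numberwithin{equation}{section}

\begin{document}

\title{\bf A short proof of design consistency for generalized entropy calibration in survey sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inference with calibration weights rests on approximating the calibration estimator by a regression estimator. \cite{kwon2025} obtained such an approximation for weights that maximize a generalized entropy under a debiasing constraint. Results of this kind are usually proved by passing to the dual problem and studying its Lagrange multiplier. In this paper, we prove their theorem without duality. The ordinary regression weights satisfy the constraints exactly and are almost stationary for the entropy. One strong convexity inequality then shows that the entropy weights exist, are unique, and are close to the regression weights in Euclidean norm, and the expansion of the estimator follows from the Cauchy--Schwarz inequality. The proof is self-contained and does not need the original condition on the limiting Hessian of the dual problem. We also show by an example that continuity of the second derivative of the entropy, which is tacit in the original conditions, cannot be omitted.
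\end{abstract}

\noindent{\it Keywords:} Debiasing constraint, empirical likelihood, regression weights, strong convexity.

\section{Introduction}
\label{sec1}

Survey weights are routinely adjusted so that they reproduce known population totals of auxiliary variables. The adjusted weights solve a convex optimization problem, which seldom has a closed-form solution and, for some samples, has no solution at all. Large sample theory therefore has two tasks. It must show that the weights exist with high probability, and it must replace the resulting estimator by a linear one whose design variance can be computed.

\cite{deville1992} carried out both tasks for weights that minimize a distance from the design weights. \cite{devaud2019} review this framework and examine the existence of solutions. \cite{kwon2025}, hereafter KKQ, introduced generalized entropy calibration (GEC), in which the design weights enter through an additional constraint. Their main result, Theorem~1, states that the GEC weights exist with probability approaching one (w.p.a.1) and that the GEC estimator is asymptotically equivalent to a regression estimator whose coefficient depends on the entropy. \cite{kim2025} extended the method to model-assisted estimation, \cite{lee2026} to semi-supervised estimation, and \cite{leedy2026} to data integration.

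The established route to such results goes through the Lagrange multiplier. It is the route of \cite{deville1992}, and of \cite{owen1990} and \cite{newey2004} for empirical likelihood and its generalizations. Its shortest forms use convexity to trap the multiplier in a small ball. See \cite{hjort1993} for the general principle and \cite{lou2026} for a recent use in entropy balancing. KKQ also work with the dual problem. Our description of their approach, and our numbering of their results, follow the main text of their arXiv version; we have not seen their supplementary proofs.

In this paper, we apply convexity to the weights themselves. We start from the regression weights, which are explicit and satisfy the constraints, and observe that the entropy has a small gradient there in all feasible directions. The entropy weights must then lie nearby. The argument uses no convex conjugate, inverse link function or Karush--Kuhn--Tucker conditions, and the multiplier of the entropy problem never appears.

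The ingredients are classical. Regression weights with unit-specific factors appear in \cite{deville1992}. The bound on the distance to a minimizer in terms of the gradient is a local form of an inequality in \citet[Section~9.1.2]{boyd2004}. \cite{hjort1993} localize a convex criterion around the minimizer of its quadratic approximation, and \cite{kuchibhotla2018} derives expansions of M-estimators from deterministic inequalities. \cite{duchi2021} compare divergences with quadratic ones directly in the space of weights. Controlling the largest observation by a moment condition is a device used by \cite{owen1990}, and our variance bound is of the type in \cite{robinson1983} and \cite{breidt2000}. Our contribution is to combine these ideas in a way that removes the dual analysis from the proof. No result of these papers is assumed.

Section \ref{sec2} fixes the notation, and Section \ref{sec3} gives the deterministic comparison with the regression weights. Section \ref{sec4} states the theorem and compares the two methods of proof. Section \ref{sec5} shows why the smoothness condition is needed. Section \ref{sec6} treats design weights that are known only in the sample, and Section \ref{sec7} concludes. Complete proofs are in the supplementary material (SM) attached at the end. The proof of the theorem consists of Sections \ref{sec3}, \ref{s1} and \ref{s2}.

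\section{Basic setup}
\label{sec2}

Let $A$ be a probability sample from $U=\{1,\ldots,N\}$ with inclusion probabilities $\pi_i>0$ and $\pi_{ij}$. Write $d_i=1/\pi_i$, $\Delta_{ij}=\pi_{ij}-\pi_i\pi_j$ and $n_0=\sum_{i\in U}\pi_i$. Unit $i$ carries nonrandom values $y_i\in\mathbb R$ and $\bx_i\in\mathbb R^p$, and the target is $\theta_{\rm N}=\sum_{i\in U}y_i$. Throughout, $\|\cdot\|$ is the Euclidean norm, with no normalization by the dimension.

Let $G$ be strictly convex and differentiable on an open interval $\mathcal V$, and let $g=G'$. For a nonrandom scale $\rho>0$, put $d_i^*=\rho d_i$ and $\bz_i=(\bx_i^\T,g(d_i^*))^\T$. The GEC weights are
\begin{equation}
\hat{\bm\omega}=\argmin_{\rho\omega_i\in\mathcal V}\sum_{i\in A}G(\rho\omega_i)
\quad\mbox{subject to}\quad
\sum_{i\in A}\omega_i\bz_i=\sum_{i\in U}\bz_i ,
\label{prob}
\end{equation}
and the GEC estimator is $\hat\theta_{\rm gec}=\sum_{i\in A}\hat\omega_iy_i$. The last coordinate of the constraint is the debiasing constraint. Theorem~1 of KKQ concerns $\rho=n_0/N$, and their unscaled method is $\rho=1$. We treat both together.

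\section{Methodology}
\label{sec3}

In this section the sample is fixed. Given positive numbers $q_i$, define
\begin{equation}
\bm M=\sum_{i\in A}q_i\bz_i\bz_i^\T,\qquad
\bm b=\rho\sum_{i\in U}\bz_i-\sum_{i\in A}d_i^*\bz_i,\qquad
u_i=q_i\bz_i^\T\bm M^{-1}\bm b,
\label{reg}
\end{equation}
where $\bm M$ is assumed invertible, and let $v_i=d_i^*+u_i$. Since $\sum_{i\in A}u_i\bz_i=\bm b$, the regression weights $v_i/\rho$ satisfy the linear constraint in \eqref{prob}. Another vector $\bm\omega$ satisfies it exactly when $\rho\bm\omega-\bm v$ belongs to
\[
\mathcal H=\Big\{\bm h\in\mathbb R^A:\sum_{i\in A}h_i\bz_i=\bm 0\Big\}.
\]

When all $v_i\in\mathcal V$, define $\bm r=(r_i)_{i\in A}$ by
\begin{equation}
g(v_i)=g(d_i^*)+u_i/q_i+r_i .
\label{rem}
\end{equation}
The first two terms on the right are linear functions of $\bz_i$. Indeed, $g(d_i^*)$ is the last coordinate of $\bz_i$, and $u_i/q_i=\bz_i^\T\bm M^{-1}\bm b$. Hence
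\begin{equation}
\sum_{i\in A}g(v_i)h_i=\sum_{i\in A}r_ih_i\qquad\mbox{for all }\bm h\in\mathcal H .
\label{key}
\end{equation}
This is the only use we make of the debiasing constraint. The choice $q_i=1/g'(d_i^*)$ turns $r_i$ into a Taylor remainder, so that $\bm v$ is almost stationary along $\mathcal H$. The next proposition converts this into a statement about the solution.

\begin{proposition}
\label{prop1}
Let $\epsilon,m>0$. Suppose that, for each $i\in A$, the interval $[v_i-\epsilon,v_i+\epsilon]$ lies in $\mathcal V$, and $g'$ exists and is at least $m$ on it. If $2\|\bm r\|<m\epsilon$, then \eqref{prob} has a unique solution, and
\[
\|\rho\hat{\bm\omega}-\bm v\|\le 2\|\bm r\|/m .
\]
\end{proposition}

The constants do not depend on the sample size. We can therefore work with the full vector of weights, although its dimension grows.

\section{Statistical properties}
\label{sec4}

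We use a sequence of populations and designs \citep{isaki1982} along which $n_0,N\to\infty$, with $p$ and $G$ fixed. The conditions are as follows.

\begin{enumerate}[label={[A\arabic*]}]
\item\label{a1} On $\mathcal V\cap(0,\infty)$, the derivative $g'=G''$ exists and is positive and continuous.
\item\label{a2} All $d_i^*$, $i\in U$, lie in a compact interval $K\subset\mathcal V\cap(0,\infty)$ that does not depend on $N$.
\item\label{a3} $\max_{i\ne j}|\Delta_{ij}|=O(n_0/N^2)$.
\item\label{a4} $N^{-1}\sum_{i\in U}\bz_i\bz_i^\T$ has a positive definite limit, and $\sum_{i\in U}\|(y_i,\bx_i^\T)\|^4=O(N)$.
\end{enumerate}

These correspond to the four conditions of KKQ. They assume that $G''(\omega)>0$ for all $\omega>0$ and that $c_1<N\pi_i/n_0<c_2$ for positive constants $c_1,c_2$, which gives \ref{a2} with $\rho=n_0/N$ and $K=[1/c_2,1/c_1]$. Our form of \ref{a2} also admits their contrast entropy, for which $\mathcal V=(1,\infty)$, when $\rho=1$ and the $\pi_i$ stay away from $0$ and $1$. Continuity of $G''$ is not written in their first condition. It is tacit in their discussion, which treats $1/g'(d_i^*)$ as bounded, and Section \ref{sec5} shows that the theorem is false if it is simply dropped. Condition \ref{a3} is the same as theirs.

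Condition \ref{a4} is weaker than theirs. With $f=g^{-1}$, KKQ also require that
\begin{equation}
\bm\Gamma(\bm\lambda)=\lim_{N\to\infty}N^{-1}\sum_{i\in U}f'(\bm\lambda^\T\bz_i)\bz_i\bz_i^\T
\quad\mbox{exists for all $\bm\lambda$ near }(\bm 0^\T,1)^\T .
\label{Gamma}
\end{equation}
We do not need this. For empirical likelihood, $G(\omega)=-\log\omega$, the domain of $f$ is $(-\infty,0)$, so \eqref{Gamma} forces the $\bx_i$ to be bounded.

\begin{theorem}[Design consistency; KKQ, Theorem 1]
\label{thm}
Under \ref{a1}--\ref{a4}, problem \eqref{prob} has a unique solution w.p.a.1, and
\begin{equation}
\hat\theta_{\rm gec}=\hat\theta_{{\rm gec},\ell}+o_p(n_0^{-1/2}N),
\label{main}
\end{equation}
where
\[
\hat\theta_{{\rm gec},\ell}=\sum_{i\in U}\bz_i^\T\bm\gamma_g+\sum_{i\in A}d_i(y_i-\bz_i^\T\bm\gamma_g),
\qquad
\bm\gamma_g=\bigg\{\sum_{i\in U}\frac{\pi_i\bz_i\bz_i^\T}{g'(d_i^*)}\bigg\}^{-1}\sum_{i\in U}\frac{\pi_i\bz_iy_i}{g'(d_i^*)} .
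\]
In particular, $\hat\theta_{\rm gec}-\theta_{\rm N}=O_p(n_0^{-1/2}N)$.
\end{theorem}

To see what is saved, consider the shortest multiplier argument known to us. It first constructs $f$ and the conjugate of $G$, and checks that a dual solution yields the primal one. It then confines the multiplier to a small ball, on which the dual objective must be shown to be defined. Next it linearizes the calibration equation to solve for the multiplier. Finally it linearizes the estimator in the multiplier. Here the first stage disappears, and the other three are replaced by Proposition \ref{prop1} and the Cauchy--Schwarz inequality. There is a single Taylor remainder to estimate, namely $\bm r$, and it is evaluated at explicit weights and does not involve $y$. The elementary bounds on sample sums are common to both arguments.

Since all of the nonlinearity is contained in $\bm r$, more smoothness immediately gives a better rate.

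\begin{corollary}
\label{cor1}
If, in addition, $G''$ is locally Lipschitz on $\mathcal V\cap(0,\infty)$, then $\hat\theta_{\rm gec}=\hat\theta_{{\rm gec},\ell}+O_p(N/n_0)$.
\end{corollary}

Every entropy in Table~1 of KKQ has this smoothness. The order $N/n_0$ is the one found by \cite{deville1992} for distance-based calibration.

\section{Role of the smoothness condition}
\label{sec5}

The coefficient $\bm\gamma_g$ uses the slope of $g$ exactly at $d_i^*$, whereas calibration moves a typical scaled weight by about $n_0^{-1/2}$. If $g'$ is discontinuous, the slope at the point can differ from the average slope over that distance.

\begin{proposition}
\label{prop2}
There are a function $G$ on $\mathcal V=\mathbb R$ with $1/4\le G''\le 7/4$ and $G''$ continuous except at one point, and a sequence of populations under Poisson sampling with $\rho=n_0/N=1/2$, such that \ref{a2}--\ref{a4} and \eqref{Gamma} hold but \eqref{main} fails.
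\end{proposition}

The example meets the conditions of KKQ as they are literally written. Thus every proof of their theorem needs some regularity of $G''$ beyond its existence and positivity.

\section{Design weights known only in the sample}
\label{sec6}

When $\sum_{i\in U}g(d_i^*)$ is unknown, KKQ calibrate on $\bx_i$ alone and change the objective. In our notation, their modified weights minimize
\begin{equation}
\sum_{i\in A}\{G(\rho\omega_i)-G(d_i^*)-g(d_i^*)(\rho\omega_i-d_i^*)\}
\quad\mbox{subject to}\quad\sum_{i\in A}\omega_i\bx_i=\sum_{i\in U}\bx_i .
\label{mod}
\end{equation}
The term $g(d_i^*)$ in \eqref{rem} is now cancelled by the objective instead of the constraint. The same proof therefore gives their Theorem~3.

\begin{corollary}
\label{cor2}
Theorem \ref{thm} and Corollary \ref{cor1} hold for the weights defined by \eqref{mod}, with $\bx_i$ in place of $\bz_i$ throughout.
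\end{corollary}

\section{Concluding remarks}
\label{sec7}

Existence, uniqueness and linearization in generalized entropy calibration all follow from one comparison with the regression weights. The comparison also explains the form of the result. The debiasing constraint removes the constant term in the expansion of $g$ about $d_i^*$, and the factor $1/g'(d_i^*)$ in $\bm\gamma_g$ is the one that removes the linear term.

Proposition \ref{prop1} involves neither the study variable nor the sampling mechanism, and its hypotheses can be checked on the realized sample before any iteration is run. Its constants are also free of $p$. It may therefore be useful when the number of auxiliary variables grows, a case that we have not studied here.

\begin{thebibliography}{99}

\bibitem[Boyd and Vandenberghe(2004)]{boyd2004}
Boyd, S. and Vandenberghe, L. (2004). {\it Convex Optimization}. Cambridge University Press.

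\bibitem[Breidt and Opsomer(2000)]{breidt2000}
Breidt, F. J. and Opsomer, J. D. (2000). Local polynomial regression estimators in survey sampling. {\it Annals of Statistics}, 28, 1026--1053.

\bibitem[Devaud and Till\'e(2019)]{devaud2019}
Devaud, D. and Till\'e, Y. (2019). Deville and S\"arndal's calibration: revisiting a 25-years-old successful optimization problem. {\it TEST}, 28, 1033--1065.

\bibitem[Deville and S\"arndal(1992)]{deville1992}
Deville, J.-C. and S\"arndal, C.-E. (1992). Calibration estimators in survey sampling. {\it Journal of the American Statistical Association}, 87, 376--382.

\bibitem[Duchi et~al.(2021)]{duchi2021}
Duchi, J. C., Glynn, P. W. and Namkoong, H. (2021). Statistics of robust optimization: a generalized empirical likelihood approach. {\it Mathematics of Operations Research}, 46, 946--969.

\bibitem[Hjort and Pollard(1993)]{hjort1993}
Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Preprint, arXiv:1107.3806.

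\bibitem[Isaki and Fuller(1982)]{isaki1982}
Isaki, C. T. and Fuller, W. A. (1982). Survey design under the regression superpopulation model. {\it Journal of the American Statistical Association}, 77, 89--96.

\bibitem[Kim et~al.(2025)]{kim2025}
Kim, J. K., Kwon, Y., Qiu, Y. and Park, J. (2025). Model-assisted calibration estimation using generalized entropy calibration in survey sampling. {\it Survey Methodology}, 51(1).

\bibitem[Kuchibhotla(2018)]{kuchibhotla2018}
Kuchibhotla, A. K. (2018). Deterministic inequalities for smooth M-estimators. arXiv:1809.05172.

\bibitem[Kwon et~al.(2025)]{kwon2025}
Kwon, Y., Kim, J. K. and Qiu, Y. (2025). Debiased calibration estimation using generalized entropy in survey sampling. {\it Journal of the American Statistical Association}, doi:10.1080/01621459.2025.2537452. arXiv:2404.01076.

\bibitem[Lee and Kim(2026)]{lee2026}
Lee, S. Y. and Kim, J. K. (2026). MEC: machine-learning-assisted generalized entropy calibration for semi-supervised mean estimation. arXiv:2604.05446.

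\bibitem[Leedy and Kim(2026)]{leedy2026}
Leedy, C. and Kim, J. K. (2026). Data integration using propensity score weighting under missing at random. arXiv:2611.03353.

\bibitem[Lou et~al.(2026)]{lou2026}
Lou, Z., Shao, J., Qian, Y., Wang, T., Yi, Y., Du, Y. and Ye, T. (2026). Shape-preserving covariate adjustment via empirical likelihood in randomized experiment. arXiv:2608.19423.

\bibitem[Newey and Smith(2004)]{newey2004}
Newey, W. K. and Smith, R. J. (2004). Higher order properties of GMM and generalized empirical likelihood estimators. {\it Econometrica}, 72, 219--255.

\bibitem[Owen(1990)]{owen1990}
Owen, A. (1990). Empirical likelihood ratio confidence regions. {\it Annals of Statistics}, 18, 90--120.

\bibitem[Robinson and S\"arndal(1983)]{robinson1983}
Robinson, P. M. and S\"arndal, C.-E. (1983). Asymptotic properties of the generalized regression estimator in probability sampling. {\it Sankhy\=a B}, 45, 240--248.

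\end{thebibliography}

\bigskip
\begin{center}{\Large\bf Supplementary material}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Proof of Proposition \ref{prop1}}
\label{s1}

With $\bm h=\rho\bm\omega-\bm v$, problem \eqref{prob} is to minimize the strictly convex function $Q(\bm h)=\sum_{i\in A}\{G(v_i+h_i)-G(v_i)\}$ over the convex set of $\bm h\in\mathcal H$ with all $v_i+h_i\in\mathcal V$. Since $|h_i|\le\|\bm h\|$, this set contains the compact ball $B=\{\bm h\in\mathcal H:\|\bm h\|\le\epsilon\}$. On $B$, Taylor's theorem and \eqref{key} give
\[
Q(\bm h)\ge\sum_{i\in A}r_ih_i+\frac m2\|\bm h\|^2\ge\|\bm h\|\Big(\frac m2\|\bm h\|-\|\bm r\|\Big).
\]
A minimizer $\hat{\bm h}$ of $Q$ on $B$ has $Q(\hat{\bm h})\le Q(\bm 0)=0$, so $\|\hat{\bm h}\|\le2\|\bm r\|/m<\epsilon$. Thus $\hat{\bm h}$ is a local minimizer in $\mathcal H$, and by strict convexity it is the unique global minimizer. \qed

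\section{Proof of Theorem \ref{thm}}
\label{s2}

Take $q_i=1/g'(d_i^*)$ in \eqref{reg} and put $e_i=y_i-\bz_i^\T\bm\gamma_g$, so that $\sum_{i\in U}\pi_iq_i\bz_ie_i=\bm 0$.

\medskip\noindent{\it Step 1: Sample sums.}
By \ref{a2}, $\pi_i=\rho/d_i^*$ is of exact order $\rho$, uniformly in $i$. Summing over $U$ shows that $\rho$ is of exact order $n_0/N$. By \ref{a1} and \ref{a2}, $q_i$, $1/q_i$ and $g(d_i^*)$ are bounded. Hence \ref{a4} shows that, for large $N$, the smallest eigenvalue of $\sum_{i\in U}\pi_iq_i\bz_i\bz_i^\T$ is at least a positive constant times $n_0$. It follows that $\bm\gamma_g=O(1)$ and $\sum_{i\in U}(\|\bz_i\|^4+e_i^4)=O(N)$. By Markov's inequality,
\begin{equation}
\sum_{i\in A}(\|\bz_i\|^2+\|\bz_i\|^4+e_i^2)=O_p(n_0).
\label{markov}
\end{equation}
For nonrandom $t_i$ with $\sum_{i\in U}t_i^2=O(N)$, Condition \ref{a3} gives
\begin{equation}
\mathbb V\Big(\sum_{i\in A}t_i\Big)\le\Big(\max_i\pi_i+N\max_{i\ne j}|\Delta_{ij}|\Big)\sum_{i\in U}t_i^2=O(n_0),
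\label{var}
\end{equation}
so $\sum_{i\in A}t_i=\sum_{i\in U}\pi_it_i+O_p(n_0^{1/2})$. Applying this to the entries of $q_i\bz_i\bz_i^\T$, $d_i^*\bz_i$ and $q_i\bz_ie_i$, we find that $\bm M$ is invertible w.p.a.1 and
\begin{equation}
\bm M^{-1}=O_p(n_0^{-1}),\qquad\bm b=O_p(n_0^{1/2}),\qquad\sum_{i\in A}q_i\bz_ie_i=O_p(n_0^{1/2}).
\label{orders}
\end{equation}

\medskip\noindent{\it Step 2: The weights.}
Since $\bm M^{-1}\bm b=O_p(n_0^{-1/2})$, \eqref{reg} and \eqref{markov} give
\begin{equation}
\sum_{i\in A}u_i^2=O_p(1),\qquad\max_{i\in A}u_i^4\le\sum_{i\in A}u_i^4=O_p(n_0^{-1}).
\label{usmall}
\end{equation}
Fix $\epsilon>0$ such that the closed $2\epsilon$-neighborhood $J$ of $K$ lies in $\mathcal V\cap(0,\infty)$, and let $m=\inf_Jg'>0$. By \eqref{usmall}, w.p.a.1 all the intervals $[v_i-\epsilon,v_i+\epsilon]$ lie in $J$. The mean value theorem gives $r_i=\{g'(\xi_i)-g'(d_i^*)\}u_i$ with $|\xi_i-d_i^*|\le|u_i|$. As $g'$ is uniformly continuous on $J$,
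\begin{equation}
\|\bm r\|\le\max_{i\in A}|g'(\xi_i)-g'(d_i^*)|\;\|\bm u\|=o_p(1).
\label{rsmall}
\end{equation}
So Proposition \ref{prop1} applies w.p.a.1. The solution exists and is unique, and $\rho\hat\omega_i=d_i^*+u_i+\hat h_i$ with $\|\hat{\bm h}\|\le2\|\bm r\|/m$.

\medskip\noindent{\it Step 3: The estimator.}
The constraint in \eqref{prob} gives $\hat\theta_{\rm gec}=\sum_{i\in U}\bz_i^\T\bm\gamma_g+\sum_{i\in A}\hat\omega_ie_i$. Therefore, by \eqref{orders}, the Cauchy--Schwarz inequality and \eqref{markov},
\begin{equation}
\rho(\hat\theta_{\rm gec}-\hat\theta_{{\rm gec},\ell})
=\bm b^\T\bm M^{-1}\sum_{i\in A}q_i\bz_ie_i+\sum_{i\in A}\hat h_ie_i
=O_p(1)+\|\bm r\|\,O_p(n_0^{1/2}).
\label{final}
\end{equation}
The right side is $o_p(n_0^{1/2})$ and $1/\rho=O(N/n_0)$, which proves \eqref{main}. Finally, $\rho(\hat\theta_{{\rm gec},\ell}-\theta_{\rm N})=\sum_{i\in A}d_i^*e_i-\sum_{i\in U}\pi_id_i^*e_i=O_p(n_0^{1/2})$ by \eqref{var}. \qed

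\section{Proofs of Corollaries \ref{cor1} and \ref{cor2}}
\label{s3}

If $L$ is a Lipschitz constant of $g'$ on $J$, then $|r_i|\le Lu_i^2$. Hence $\|\bm r\|=O_p(n_0^{-1/2})$ by \eqref{usmall}, and the right side of \eqref{final} is $O_p(1)$. This proves Corollary \ref{cor1}.

For Corollary \ref{cor2}, replace $\bz_i$ by $\bx_i$ in \eqref{reg}, $\mathcal H$ and $\bm\gamma_g$. As a function of $\rho\bm\omega$, the objective in \eqref{mod} has the same second derivatives as that in \eqref{prob}. Its gradient at $\bm v$ has coordinates $g(v_i)-g(d_i^*)=\bx_i^\T\bm M^{-1}\bm b+r_i$, so its inner product with $\bm h\in\mathcal H$ is again $\sum_{i\in A}r_ih_i$. Sections \ref{s1} and \ref{s2} and the preceding paragraph now apply without change. \qed

\section{Proof of Proposition \ref{prop2}}
\label{s4}

{\it Construction.} Let $\psi(t)=t^2\sin(1/t)/4$ with $\psi(0)=0$. Then $\psi$ is differentiable, $|\psi'|\le3/4$, and $\psi'$ is continuous except at $0$. Let $G$ be an antiderivative of $g(\omega)=\omega+\psi(\omega-2)$. The number $\kappa=g(2/3)$ satisfies $|\kappa-2/3|\le4/9$, so $0<\kappa<2$.

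For $N$ divisible by $4$, put $s_N=1/(2\pi N)$ and $a_1=2+s_N$, and define $a_2$ by $1/a_1+1/a_2=2$. Then $\psi(s_N)=0$, $g'(a_1)=3/4$ and $a_2\to2/3$. Split $U$ into halves $U_1$ and $U_2$. On $U_1$ let $(x_i,y_i)=(0,1)$. On $U_2$ let $y_i=0$, and let $x_i$ equal $1$ and $-1$ equally often. Use Poisson sampling with $\pi_i=1/(2a_k)$ on $U_k$. Then $n_0=N/2$ and $d_i^*=a_k$ on $U_k$.

\medskip\noindent{\it The conditions.} Conditions \ref{a2} and \ref{a3} are immediate, and \ref{a4} holds with limit $\operatorname{diag}(1/2,\,2+\kappa^2/2)$. For \eqref{Gamma}, it suffices that $f'(\bm\lambda^\T\bz_i)$ converge for each of the three types of unit. The function $f'$ is continuous except at $g(2)=2$. On $U_2$, $\bm\lambda^\T\bz_i\to\pm\lambda_1+\lambda_2\kappa$, which differs from $2$ for $\bm\lambda$ near $(0,1)^\T$. On $U_1$, $\bm\lambda^\T\bz_i\to2\lambda_2$, which differs from $2$ unless $\lambda_2=1$. In that case $f'(\bm\lambda^\T\bz_i)=1/g'(a_1)=4/3$ for every $N$. So \eqref{Gamma} holds.

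\medskip\noindent{\it The actual expansion.} Take $q_i=1$ on $U_1$ and $q_i=1/g'(a_2)$ on $U_2$, and let $\bm\gamma^\circ=(\sum_{i\in U}\pi_iq_i\bz_i\bz_i^\T)^{-1}\sum_{i\in U}\pi_iq_i\bz_iy_i$. Repeat Section \ref{s2} with these $q_i$, with $\bm\gamma^\circ$ in place of $\bm\gamma_g$, and with $m=1/4$. Only \eqref{rsmall} needs a new justification. The argument given there still covers $U_2$, because $g'$ is continuous near $2/3$. On $U_1$ we have $r_i=\psi(s_N+u_i)$, so by \eqref{usmall},
\[
\sum_{i\in A\cap U_1}r_i^2\le\frac12\sum_{i\in A}(s_N^4+u_i^4)=o_p(1).
\]
Hence \eqref{main} holds with $\bm\gamma^\circ$ in place of $\bm\gamma_g$.

\medskip\noindent{\it The two expansions differ.} The matrices defining $\bm\gamma^\circ$ and $\bm\gamma_g$ are diagonal and $x_iy_i=0$, so both vectors have first coordinate zero. Their second coordinates converge to $q/\{2(q+C)\}$ with $q=1$ and $q=4/3$, respectively, where $C=3\kappa^2/\{4g'(2/3)\}>0$. These limits are distinct. Thus, for a constant $c\ne0$,
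\[
\hat\theta_{\rm gec}-\hat\theta_{{\rm gec},\ell}=\{c+o(1)\}\,T+o_p(N^{1/2}),
\qquad
T=\sum_{i\in U}g(d_i^*)-\sum_{i\in A}d_i\,g(d_i^*).
\]
Here $T$ is a sum of $N$ independent, centered and uniformly bounded variables, and $\mathbb V(T)/N\to6+\kappa^2/6$. By the central limit theorem, $N^{-1/2}T$ has a nondegenerate normal limit. Since $n_0^{-1/2}N=(2N)^{1/2}$, \eqref{main} fails. \qed

\end{document}
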